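\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dom}{dom}

\title{Optimal Complexity of the Bregman Proximal Gradient Algorithm with Extrapolation for Nonconvex Nonsmooth Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much extrapolation can speed up the Bregman Proximal Gradient algorithm (BPG) on nonconvex problems. The objective is the sum of a convex function and a function that is $L$-smooth and $\mu$-weakly convex relative to a kernel, and its initial gap is $\Delta$. BPG can need order $L\Delta\eps^{-2}$ iterations to find an $\eps$-stationary point. For every $M$-self-concordant kernel we prove that the extrapolated algorithm BPGe of Zhang, Barrio, Mart\'inez, Jiang and Cheng, with its original line search, needs only
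$O\big(\sqrt{L(\mu+M\eps)}\,\Delta\eps^{-2}\big)$
iterations, followed by one short second run. No triangle scaling property is used. We then prove lower bounds for all randomized methods. For the Euclidean, quartic and Burg kernels, this complexity is optimal up to a constant when $\eps\le\mu$. For Burg's entropy it remains optimal, up to a logarithm, when $\eps>\mu$. So nearly convex problems have a regime of order $\eps^{-3/2}$, which has no Euclidean counterpart. Finally, an assumption on the kernel is necessary: for Shannon's entropy no method improves on $L\Delta\eps^{-2}$ by more than a factor of order $\log(2L/\mu)$.
\end{abstract}

\section{Introduction}\label{Sec:1}
Many objectives in imaging and signal processing have no globally Lipschitz gradient, but their curvature is dominated by that of a simple convex kernel $h$. The Bregman Proximal Gradient algorithm (BPG) was developed for such objectives in \cite{BBT,LFN} for the convex case and in \cite{BSTV} for the nonconvex case. It is often slow, and in practice it is combined with extrapolation.

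We study the problem
\begin{equation}\tag{P}\label{P}
\Psi^*:=\inf\{\Psi(x):=f(x)+g(x):\ x\in S\},
\end{equation}
where $S$ is the open domain of $h$, the function $g$ is convex, and both $Lh-f$ and $f+\mu h$ are convex. Zhang, Barrio, Mart\'inez, Jiang and Cheng \cite{ZBMJC}, building on the Euclidean method of \cite{WCP}, proposed the BPG algorithm with extrapolation (BPGe):
\[
\left\{\begin{aligned}
&y^k=x^k+\beta_k(x^k-x^{k-1}),\\
&x^{k+1}=\arg\min_{u\in S}\big\{g(u)+\langle\nabla f(y^k),u\rangle+L\,D_h(u,y^k)\big\}.
\end{aligned}\right.
\]
Their line search for $\beta_k$ keeps the constants $L$ and $\mu$ apart, so it allows more extrapolation when $f$ is closer to being convex. They proved convergence and observed large gains over BPG in experiments. Two questions remain. Is BPGe provably faster than BPG? And what is the best complexity that any method can have on this class?

For BPG, for BPGe and for later inertial methods \cite{MOPS,YTT}, the available nonconvex guarantee is an $O(1/k)$ bound on a squared residual, with no gain from extrapolation; see the comparison in \cite[Table~1]{YTT}. This corresponds to order $L\Delta\eps^{-2}$ iterations, where $\Delta\ge\Psi(x^0)-\Psi^*$. For convex problems, the accelerated bounds of \cite{HRX,Sci,YTT} involve triangle scaling gains or related distortion factors. Convex acceleration is impossible for general kernels \cite{DTAB}, and already for Shannon's entropy \cite{AO}. For the Euclidean kernel the nonconvex answer is known. Proximal point methods with an accelerated inner solver reach $\sqrt{L\mu}\,\Delta\eps^{-2}$, in some versions up to logarithms \cite{CDHS,PLDMH,KMM}, and this is optimal among linear-span methods \cite{ZG}.

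We answer both questions. Stationarity is measured by the size of a subgradient in the local norm of the kernel.
\begin{enumerate}[(i)]
\item For an $M$-self-concordant kernel and $\tau\ge2\mu$, any $O(\sqrt{L/\tau})$ consecutive iterations of BPGe achieve a fixed fraction of the decrease of an exact Bregman proximal point step of size $1/\tau$, capped at $\tau/M^2$ (Theorem~\ref{T:window}). Only the parameters of BPGe have to be chosen. We are not aware of this result for nonconvex problems even with the Euclidean kernel.
\item Hence an $\eps$-stationary point costs
\[
O\Big(\frac{\sqrt{L\mu}\,\Delta}{\eps^{2}}+\frac{\sqrt{LM}\,\Delta}{\eps^{3/2}}\Big)
\]
gradient evaluations, plus a term independent of $\Delta$ (Theorem~\ref{T:upper}). Both kernels used in \cite{ZBMJC}, Burg's entropy and the quartic kernel, have $M=1$.
\item No randomized method improves the first term for either kernel. For Burg's entropy and $\mu>0$ the second term is necessary as well, up to a factor $\sqrt{\log(2+\eps/\mu)}$ (Theorem~\ref{T:lower}). In this geometry, lowering $\mu$ below $\eps$ helps only logarithmically.
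\item For Shannon's entropy the complexity is at least of order $L\Delta\eps^{-2}/\log(2L/\mu)$ (Theorem~\ref{T:lower}). Relative smoothness and relative weak convexity alone therefore do not give the square-root gain.
\end{enumerate}

Several ideas come from earlier work. The Lyapunov function and the descent inequality are those of \cite{ZBMJC}. Localizing a momentum method on a window of small energy decrease, and averaging over that window, appear in \cite{JNJ,LL} for functions with Lipschitz Hessian. Constant momentum is analysed in \cite{ADLR} for convex functions with quadratic growth. The Bregman--Moreau envelope is used to measure stationarity in \cite{DDM}. Our lower bounds use smoothed maxima of shifted coordinates \cite{GN} and chains that reveal one coordinate per query \cite{CDHS2}. For Shannon's entropy, the smoothing at a scale proportional to the coordinate follows \cite{AO}. The additional ingredient is a gate between consecutive convex problems which, for Burg's entropy, needs almost no negative curvature.

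Section~\ref{Sec:2} collects the definitions and the local estimates. Section~\ref{Sec:3} states the algorithm with our parameters, and Section~\ref{Sec:4} analyses it. Section~\ref{Sec:5} proves the lower bounds, and Section~\ref{Sec:6} treats Poisson and quadratic inverse problems.

\section{Preliminaries}\label{Sec:2}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $\one=(1,\dots,1)$. The Euclidean norm is $\|\cdot\|_2$.

\subsection{Smooth Adaptable Functions and Stationarity}
Let $S\subset\R^d$ be open and convex, and let $h\in C^3(S)$ have a positive definite Hessian. The Bregman distance and the local norms are
\begin{gather*}
D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle,\\
\|v\|_x=\langle\nabla^2h(x)v,v\rangle^{1/2},\qquad
\|\xi\|_x^*=\langle\nabla^2h(x)^{-1}\xi,\xi\rangle^{1/2}.
\end{gather*}

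\begin{assumption}\label{A:1}
The function $f$ is $C^1$ on $S$, and $Lh-f$ and $f+\mu h$ are convex, with $L>0$ and $0\le\mu\le L$. The function $g$ is proper, lower semicontinuous and convex. The starting point satisfies $x^0\in S\cap\dom g$ and $\Psi(x^0)-\Psi^*\le\Delta<\infty$.
\end{assumption}
In the terminology of \cite{BSTV,ZBMJC}, the pair $(f,h)$ is $L$-smooth adaptable and $f$ is $\mu$-weakly convex relative to $h$.

\begin{definition}
A point $x\in S$ is \emph{$\eps$-stationary} if
\[
\res(x):=\inf\{\|\xi\|_x^*:\ \xi\in\nabla f(x)+\partial g(x)\}\le\eps .
\]
For $\tau>0$, the \emph{Bregman--Moreau envelope} of $\Psi$ is
\[
E_\tau(x)=\inf_{u\in S}\{\Psi(u)+\tau D_h(u,x)\}.
\]
\end{definition}
Like Assumption~\ref{A:1}, the residual is invariant under affine changes of variables. For the Euclidean kernel it equals $\mathrm{dist}(0,\partial\Psi(x))$. For Burg's entropy it is the norm of the scaled subgradient $(x_j\xi_j)_j$. As with other Bregman residuals, it can be small near boundary points that are not critical \cite{CLS}.

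\subsection{Self-Concordant Kernels}
\begin{assumption}\label{A:2}
The kernel is $M$-self-concordant for some $M\ge0$. That is, $h$ tends to $+\infty$ at every boundary point of $S$, and $|\nabla^3h(x)[v,v,v]|\le2M\|v\|_x^3$ for all $x\in S$ and $v\in\R^d$.
\end{assumption}
When $M=0$ we read $1/M$ as $+\infty$. We use two standard facts \cite[Chapter~2]{NN}. First, $|\nabla^3h(x)[a,b,v]|\le2M\|a\|_x\|b\|_x\|v\|_x$. Second, if $t:=M\|y-x\|_x<1$, then $y\in S$ and
\begin{equation}\label{sc}
(1-t)^2\nabla^2h(x)\preceq\nabla^2h(y)\preceq(1-t)^{-2}\nabla^2h(x).
\end{equation}
Put $B(x)=\{y:\ M\|y-x\|_x\le1/100\}$.

\begin{lemma}\label{L:local}
Let Assumption~\ref{A:2} hold, and let $x\in S$ and $y,z\in B(x)$.
\begin{enumerate}[(i)]
\item We have $0.98\,\nabla^2h(x)\preceq\nabla^2h(y)\preceq1.03\,\nabla^2h(x)$ and
\[
0.49\|y-z\|_x^2\le D_h(y,z)\le0.52\|y-z\|_x^2 .
\]
\item For every $v$, $\|(\nabla^2h(y)-\nabla^2h(z))v\|_x^*\le3M\|y-z\|_x\|v\|_x$.
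\item If $u\in S$ and $M^2D_h(u,x)\le10^{-5}$, then $u\in B(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow from the two facts by integration along segments. For (iii), the function $M^2D_h(\cdot,x)$ increases along rays from $x$, and by (i) it exceeds $10^{-5}$ on the boundary of $B(x)$.
\end{proof}

\begin{lemma}\label{L:strong}
Let Assumption~\ref{A:2} hold. Let $\Phi:S\to(-\infty,+\infty]$ be lower semicontinuous, with $\Phi-\sigma h$ convex for some $\sigma>0$. Suppose that $G:=\Phi(x)-\inf\Phi$ is finite and $M^2G\le10^{-5}\sigma$. Then:
\begin{enumerate}[(i)]
\item every $u$ with $\Phi(u)\le\Phi(x)$ lies in $B(x)$ and satisfies $\sigma\|u-x\|_x^2\le9G$;
\item $\Phi$ has a unique minimizer in $S$;
\item $\inf_u\{\Phi(u)+2\sigma D_h(u,x)\}\le\Phi(x)-G/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $B(x)$, the function $\Phi$ is $0.98\sigma$-strongly convex for $\|\cdot\|_x$. If $u\in B(x)$ and $\Phi(u)\le\Phi(x)$, the value at the midpoint of $[x,u]$ gives $G\ge0.98\sigma\|u-x\|_x^2/8$. This is the stated bound. It shows that the convex set $\{\Phi\le\Phi(x)\}$ does not meet the boundary of $B(x)$, which proves (i). This set is therefore compact, and (ii) follows.

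Let $x^*$ be the minimizer and $u=x+(x^*-x)/4$. Then
\[
\Phi(u)+2\sigma D_h(u,x)\le\Phi(x)-\frac G4+\frac{-3\cdot0.49+2\cdot0.52}{16}\,\sigma\|x^*-x\|_x^2 ,
\]
which proves (iii).
\end{proof}

\section{The BPGe Algorithm and Its Parameters}\label{Sec:3}
Assumptions~\ref{A:1} and~\ref{A:2} hold in this section and the next. We fix $\tau>0$ with
\begin{equation}\label{param}
2\mu\le\tau\le L/100,\qquad\text{and put}\quad\theta=\sqrt{\tau/L},\quad T=3\lceil1/\theta\rceil .
\end{equation}
The upper bound on $\tau$ can always be met by increasing $L$. The following is the algorithm of \cite{ZBMJC} with stepsize $1/L$, backtracking factor $1/2$, and their parameters $\beta_0$ and $\rho$ both equal to $1-\theta$.

\begin{tcolorbox}
\textbf{Algorithm 1: BPGe with parameter $\tau$.}

\smallskip\hrule\smallskip
\textbf{Initialization:} $x^{-1}=x^0$.

\textbf{General step:} for $k=0,1,\dots$, let $\beta_k$ be the largest of the numbers $2^{-j}(1-\theta)$, $j\ge0$, such that $y^k=x^k+\beta_k(x^k-x^{k-1})$ lies in $S$ and
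\begin{equation}\label{test}
(L+\mu)D_h(x^k,y^k)\le(1-\theta)L\,D_h(x^{k-1},x^k).
\end{equation}
Then set
\begin{equation}\label{step}
x^{k+1}=\arg\min_{u\in S}\big\{g(u)+\langle\nabla f(y^k),u-y^k\rangle+L\,D_h(u,y^k)\big\}.
\end{equation}
\end{tcolorbox}

The line search does not evaluate $f$. Each iteration uses one gradient and one Bregman proximal step.

\begin{proposition}
Algorithm~1 is well defined.
\end{proposition}
\begin{proof}
If $x^k=x^{k-1}$, the first trial is accepted. Otherwise the right side of \eqref{test} is positive, and the left side tends to zero with $\beta_k$. The objective of \eqref{step} is at least $\Psi(u)-f(y^k)$, so it is bounded below. Apply Lemma~\ref{L:strong}(ii), with $\sigma=L$, at a point whose value is close enough to the infimum.
\end{proof}

\section{Complexity Analysis of BPGe}\label{Sec:4}
As in \cite{ZBMJC}, consider the Lyapunov sequence
\[
H_k=\Psi(x^k)+L\,D_h(x^{k-1},x^k).
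\]
The next lemma is \cite[Lemma~1]{ZBMJC}. We recall its proof because $S$ need not be $\R^d$.

\begin{lemma}\label{L:descent}
For every $k$ and every $u\in S\cap\dom g$,
\begin{gather}
\Psi(x^{k+1})-\Psi(u)\le(L+\mu)D_h(u,y^k)-L\,D_h(u,x^{k+1}),\label{three}\\
H_k-H_{k+1}\ge L\,D_h(x^{k-1},x^k)-(L+\mu)D_h(x^k,y^k)\ge\theta L\,D_h(x^{k-1},x^k).\label{diss}
\end{gather}
\end{lemma}
\begin{proof}
Let $m(u)$ be $f(y^k)$ plus the objective of \eqref{step}. Assumption~\ref{A:1} gives $\Psi\le m\le\Psi+(L+\mu)D_h(\cdot,y^k)$. Since $m-Lh$ is convex and $x^{k+1}$ minimizes $m$, we have $m(u)\ge m(x^{k+1})+L\,D_h(u,x^{k+1})$. This proves \eqref{three}. Taking $u=x^k$ and using \eqref{test} gives \eqref{diss}.
\end{proof}

Inequality \eqref{diss} becomes weaker as the extrapolation grows, so by itself it cannot show acceleration. We use \eqref{three} over a whole window of iterations instead.

\begin{theorem}\label{T:window}
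There is an absolute constant $C_1\ge1$ such that, for every $k\ge0$,
\begin{equation}\label{window}
\min\Big\{H_k-E_\tau(x^k),\ \frac{\tau}{M^2}\Big\}\le C_1\,(H_k-H_{k+T}).
\end{equation}
\end{theorem}
\begin{proof}
Define $s\ge0$ by $H_k-H_{k+T}=\tau s^2$, and let $c_0$ be a small absolute constant. If $Ms>c_0$, then \eqref{window} holds whenever $C_1\ge c_0^{-2}$. So assume $Ms\le c_0$. The constants $C$ below do not depend on $c_0$. Put
\[
\bar x=x^k,\qquad\|\cdot\|=\|\cdot\|_{\bar x},\qquad I=\{k,\dots,k+T-1\},\qquad v_i=x^i-x^{i-1}.
\]

\emph{Step 1: the window stays near $\bar x$.}
By \eqref{diss} and $\tau=L\theta^2$,
\[
\sum_{i\in I}D_h(x^{i-1},x^i)\le\theta s^2 .
\]
Lemma~\ref{L:local}(iii) gives $x^{i-1}\in B(x^i)$ for $i\in I$. Hence Lemma~\ref{L:local}(i) gives $\|v_i\|^2\le3D_h(x^{i-1},x^i)$ whenever $i=k$ or $x^{i-1}\in B(\bar x)$. Since $T\theta\le3.3$, the Cauchy--Schwarz inequality and induction on $i$ yield
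\begin{equation}\label{loc}
\sum_{i\in I}\|v_i\|^2\le3\theta s^2,\qquad\sum_{i\in I}\|v_i\|\le4s .
\end{equation}
For $i\in I$, the points $x^{i-1},x^i,y^i$ are thus within $8s$ of $\bar x$, and they lie in $B(\bar x)$.

\emph{Step 2: the line search never backtracks in the window.}
Let $i\in I$ and $t=M\|v_i\|_{x^i}$. If $t\le\theta/10$, then \eqref{sc} gives
\[
D_h\big(x^i,x^i+(1-\theta)v_i\big)\le(1-\theta)^2(1-t)^{-4}D_h(x^{i-1},x^i).
\]
Since $\mu/L\le\theta^2/2$, we have $(1+\mu/L)(1-\theta)\le1-0.95\,\theta\le(1-t)^4$. So the first trial is accepted.

A rejection therefore implies $t>\theta/10$ and $\beta_i\le1/2$. In that case \eqref{diss} and Lemma~\ref{L:local}(i) give
\[
\tau s^2\ge H_i-H_{i+1}\ge\Big(0.49-\frac{1.01\cdot0.52}{4}\Big)L\|v_i\|_{x^i}^2\ge\frac{0.35\,\tau}{100M^2}.
\]
This contradicts $Ms\le c_0$. Hence $\beta_i=1-\theta$ for all $i\in I$.

\emph{Step 3: a telescoping inequality.}
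Put $p_i=\nabla h(x^i)-\nabla h(x^{i-1})$ and $e_i=p_i-(\nabla h(y^i)-\nabla h(x^i))$. Writing both differences as integrals of $\nabla^2h$, Step 2 and Lemma~\ref{L:local} give
\begin{equation}\label{err}
\|p_i\|^*\le C\|v_i\|,\qquad\|e_i\|^*\le C\big(\theta\|v_i\|+M\|v_i\|^2\big).
\end{equation}
Fix $u\in B(\bar x)\cap\dom g$, and put $r=\|u-\bar x\|$ and $Q_i=\langle p_i,u-x^i\rangle$. Let $i$ and $i+1$ belong to $I$. The function $D_h(\cdot,y^i)-D_h(\cdot,x^{i+1})$ is affine, with gradient $p_{i+1}-p_i+e_i$. Therefore
\begin{align*}
D_h(u,y^i)-D_h(u,x^{i+1})={}&D_h(x^i,y^i)-D_h(x^i,x^{i+1})\\
&+Q_{i+1}-Q_i+\langle p_{i+1},v_{i+1}\rangle+\langle e_i,u-x^i\rangle .
\end{align*}
Insert this in \eqref{three}. Using \eqref{err}, $M\|u-x^i\|\le1$, $\mu\le\tau/2$ and $H_{k+T}\le H_{i+1}$, we obtain
\begin{equation}\label{tele}
\begin{aligned}
H_{k+T}-\Psi(u)\le{}&0.26\,\tau(r+8s)^2+L(Q_{i+1}-Q_i)\\
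&+CL\big(\|v_i\|^2+\|v_{i+1}\|^2\big)+CL\theta\|v_i\|(r+s).
\end{aligned}
\end{equation}

\emph{Step 4: averaging.}
By \eqref{loc}, there is an index $a$ in the first third of $I$ and an index $b$ in the last third with $\|v_a\|,\|v_b\|\le2\theta s$. Then $b-a\ge1/\theta$ and $|Q_a|+|Q_b|\le C\theta s(r+s)$. The averages of $\|v_i\|^2$ and of $\|v_{i+1}\|^2$ over $a\le i<b$ are at most $3\theta^2s^2$. Averaging \eqref{tele} over this range and using $L\theta^2=\tau$ gives
\[
H_{k+T}-\Psi(u)\le0.26\,\tau r^2+C\tau s(r+s)\le0.3\,\tau r^2+C\tau s^2 .
\]
Let $\Phi=\Psi+\tau D_h(\cdot,\bar x)$. Since $D_h(u,\bar x)\ge0.49r^2$, we conclude that
\begin{equation}\label{ball}
\Phi(u)\ge H_k-C\tau s^2+0.19\,\tau\|u-\bar x\|^2\qquad\text{for all }u\in B(\bar x).
\end{equation}

\emph{Step 5: points outside the ball.}
Let $u\in S\setminus B(\bar x)$, and let $u'$ be the point where $[\bar x,u]$ leaves $B(\bar x)$. If $c_0$ is small, \eqref{ball} gives $\Phi(u')\ge H_k\ge\Phi(\bar x)$. Since $\Phi$ is convex, $\Phi(u)\ge\Phi(u')\ge H_k$. Hence $E_\tau(\bar x)=\inf\Phi\ge H_k-C\tau s^2$, which proves \eqref{window}.
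\end{proof}

The theorem has two direct consequences for the iterates of a single run.

\begin{corollary}\label{C:rates}
\begin{enumerate}[(i)]
\item We have
\[
\sum_{k=0}^\infty\min\Big\{\Psi(x^k)-E_\tau(x^k),\ \frac\tau{M^2}\Big\}\le C\sqrt{L/\tau}\;\Delta .
\]
\item Suppose that $\Psi(x^k)-E_\tau(x^k)\ge\alpha(\Psi(x^k)-\Psi^*)$ for all $k$, with $\alpha\in(0,1]$. If $0<\delta\le\Delta$, then $H_k-\Psi^*\le\delta$ for all
\[
k\ge C\sqrt{L/\tau}\,\Big(1+\frac{M^2\Delta}{\tau}+\frac1\alpha\log\frac\Delta\delta\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The sequence $H_k$ is nonincreasing and lies in $[\Psi^*,\Psi(x^0)]$. So $\sum_k(H_k-H_{k+T})\le T\Delta$, which gives (i). In (ii) we have $H_k-E_\tau(x^k)\ge\alpha(H_k-\Psi^*)$. Each window therefore either lowers $H_k$ by $\tau/(C_1M^2)$ or multiplies $H_k-\Psi^*$ by at most $1-\alpha/C_1$.
\end{proof}

To pass from the envelope to a small subgradient, we run BPGe once more on a regularized problem.

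\begin{theorem}\label{T:upper}
Let $\eps>0$ satisfy $M\eps\le L$, and suppose that $\tau:=2\mu+M\eps>0$. Two consecutive runs of BPGe produce an $\eps$-stationary point with at most
\[
C\,\frac{\sqrt{L(\mu+M\eps)}\;\Delta}{\eps^2}+C\sqrt{L/\tau}\,\log(2+L/\tau)
\]
gradient evaluations and Bregman proximal steps.
\end{theorem}
\begin{proof}
Replace $L$ by $\max\{L,100\tau\}$, which is at most $300L$, so that \eqref{param} holds. Put $\delta=c_2\eps^2/\tau$, with $c_2$ a small absolute constant. Since $M\eps\le\tau$, we have $M^2\delta\le c_2\tau$.

\emph{First run.} Stop at the first multiple $k$ of $T$ with $H_k-H_{k+T}\le\delta/C_1$, and put $\bar x=x^k$. This takes at most $T(1+C_1\Delta/\delta)$ iterations, which is within the stated bound. Theorem~\ref{T:window} gives $\Psi(\bar x)-E_\tau(\bar x)\le\delta$.

\emph{Second run.} Let $\tilde f=f+\tau D_h(\cdot,\bar x)$ and $\Phi=\tilde f+g$. Apply Algorithm~1 to $\Phi$ from $\bar x$, with the same $\tau$ and with $(2L,0,\delta)$ in place of $(L,\mu,\Delta)$. From now on $x^i,y^i,H_i$ refer to this run, and $\|\cdot\|=\|\cdot\|_{\bar x}$.

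The function $\Phi-\frac\tau2h$ is convex and $\Phi(x^i)\le\Phi(\bar x)\le\inf\Phi+\delta$. By Lemma~\ref{L:strong}(iii), Corollary~\ref{C:rates}(ii) applies with $\alpha=1/4$. So $H_k-\inf\Phi\le\delta\tau/L$ for some $k\le C\sqrt{L/\tau}\log(L/\tau)$.

By Lemma~\ref{L:strong}(i), $\|x^i-\bar x\|^2\le18\delta/\tau$ for all $i$. Hence all $x^i$ and $y^i$ are interior to $B(\bar x)$. The bound on $H_k$, which also holds for $H_{k+1}$, gives
\[
L\|x^{k+1}-y^k\|\le L\|x^{k+1}-x^k\|+L\|x^k-x^{k-1}\|\le C\sqrt{\delta\tau}.
\]
Let $q=2Lh-\tilde f$. Both $q$ and $2Lh-q$ are convex, so $\nabla q$ is $CL$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|^*$ on the interior of $B(\bar x)$. The optimality condition of \eqref{step} shows that
\[
\xi=\nabla q(y^k)-\nabla q(x^{k+1})-\tau\big(\nabla h(x^{k+1})-\nabla h(\bar x)\big)
\]
belongs to $\nabla f(x^{k+1})+\partial g(x^{k+1})$. Therefore $\res(x^{k+1})\le C\sqrt{\delta\tau}=C\sqrt{c_2}\,\eps\le\eps$.
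\end{proof}

The improvement is due to extrapolation, as the following example shows.

\begin{proposition}\label{Pr:BPG}
Let $h(x)=-\log x$ and $4\eps\le L$. There is a convex instance in dimension one on which BPG, with any stepsizes at most $1/L$, needs at least $L\Delta/(8\eps^2)$ iterations to reach an $\eps$-stationary point.
\end{proposition}
\begin{proof}
Take $f(x)=-2\eps\log x$ and $x^0=1$, and let $g$ be the indicator of $[1,e^{\Delta/(2\eps)}]$. The residual equals $2\eps$ on this interval, except at its right endpoint. One BPG step increases $\log x$ by at most $-\log(1-2\eps/L)\le4\eps/L$.
\end{proof}

\section{Lower Complexity Bounds}\label{Sec:5}
A \emph{method} knows $h$, $g$, $x^0$ and all the parameters. It may use randomness and unlimited computation. It learns about $f$ only through queries at arbitrary points $x\in S$, which return $f(x)$ and $\nabla f(x)$. We say that \emph{$N$ queries are necessary} if, in some dimension, every method with fewer queries fails with probability at least $1/2$ to output an $\eps$-stationary point on some instance satisfying Assumption~\ref{A:1}.

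\begin{theorem}\label{T:lower}
Let $0<\mu\le L$ and $\eps>0$.
\begin{enumerate}[(i)]
\item Let $h=\frac12\|x\|_2^2$ or $h=\frac14\|x\|_2^4+\frac12\|x\|_2^2$. If $\Delta\ge C\eps^2/\mu$, then $c\sqrt{L\mu}\,\Delta/\eps^2$ queries are necessary.
\item Let $h=-\sum_j\log x_j$. If $\eps\log^3(2+\eps/\mu)\le cL$ and $\Delta\ge C\eps\log(1+\eps/\mu)$, then
\[
c\,\frac{\Delta}{\eps^2}\sqrt{\frac{L(\mu+\eps)}{\log(2+\eps/\mu)}}
\]
queries are necessary.
\item Let $h=\sum_jx_j\log x_j$. If $\Delta\ge C\eps^2\log(2L/\mu)/\mu$, then $cL\Delta/(\eps^2\log(2L/\mu))$ queries are necessary.
\end{enumerate}
\end{theorem}

The three separable kernels are treated together. They have $\nabla^2h(x)=\mathrm{diag}(x_j^{-p})$, with $p=0$ on $\R^d$, and with $p=2$ (Burg) or $p=1$ (Shannon) on the positive orthant. The starting point is $\one$.

\subsection{A Smoothed Maximum}
A \emph{piece} is a pair of functions of one coordinate: a smooth nonincreasing \emph{value} $\ell$, and a positive, affine, nondecreasing \emph{width} $\omega$. Given finitely many pieces on distinct coordinates, define
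\[
\Sigma(x)=\min_{t\in\R}\Big\{t+\sum_j\frac{(\ell_j(x_j)-t)_+^3}{3\,\omega_j(x_j)^2}\Big\}.
\]
A piece with constant value and width needs no coordinate. We call the minimizer $t$ the \emph{level}. Put $r_j=(\ell_j-t)_+/\omega_j$, and call piece $j$ \emph{active} if $r_j>0$.

\begin{lemma}\label{L:max}
The function $\Sigma$ is $C^2$, and
\begin{gather*}
\sum_jr_j^2=1,\qquad\max_j(\ell_j-\omega_j)\le t\le\Sigma\le\max_j\ell_j,\qquad
\partial_j\Sigma=r_j^2\ell_j'-\tfrac23r_j^3\omega_j',\\
\mathrm{diag}(r_j^2\ell_j'')\preceq\nabla^2\Sigma\preceq
\mathrm{diag}\big(r_j^2\ell_j''+2r_j(\ell_j'-r_j\omega_j')^2/\omega_j\big).
\end{gather*}
\end{lemma}
\begin{proof}
The expression in braces is $C^2$ in $(x,t)$, and it is convex and coercive in $t$. The optimality condition is $\sum r_j^2=1$, and at a solution the second derivative in $t$ is positive. So the level is unique, and it is a $C^1$ function of $x$. The formula for $\partial_j\Sigma$ follows and shows that $\Sigma$ is $C^2$. The inequalities for $t$ and $\Sigma$ follow from $r_j\le1$ and from the trial value $t=\max_j\ell_j$. Finally,
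\[
\langle\nabla^2\Sigma\,v,v\rangle=\min_{a\in\R}\sum_j\Big[r_j^2\ell_j''v_j^2+\frac{2r_j}{\omega_j}\big((\ell_j'-r_j\omega_j')v_j-a\big)^2\Big].
\]
Drop the second term for the lower bound, and take $a=0$ for the upper bound.
\end{proof}

\subsection{A Chain of Gated Blocks}
Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The construction uses integers $n,K\ge1$ and numbers $\eta,w,W>0$ with $2\eta\le w\le W/2$. We require $\eta\le1$ if $p=2$, and $\eta=1$ if $p=1$. A coordinate with value $\zeta$ is \emph{idle} if $|\zeta-1|<\eta$.

We also use a smooth concave function $\psi$ with $\psi'>0$ and $\psi(\infty)=\infty$, such that $\psi\ge-1$ at idle values and $\psi(1+W)\le1$. Let $\gamma$ be the function that increases from $0$ to $6$ with derivative proportional to
\[
\varsigma\big((\zeta-1)/w\big)\,\big[1-\varsigma\big((\zeta-1)/W\big)\big].
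\]
It vanishes at idle values and equals $6$ for $\zeta\ge1+W$. Moreover,
\begin{equation}\label{gate}
(\gamma'')_+\le\frac{C}{wW}\,1_{[1,1+w]},\qquad(\gamma'')_-+(\gamma')^2\le\frac{C}{W^2}\,1_{[1,1+W]}.
\end{equation}

Let $N=K(n+1)$ and $U=10n$. Choose distinct coordinates $J_1,\dots,J_N$ and split them, in this order, into $K$ blocks. Each block has $n$ \emph{search} coordinates followed by one \emph{key} coordinate. Let $\Sigma_m$ be the smoothed maximum of the following pieces.
\begin{itemize}
\item On the $i$-th search coordinate of block $m$: value $(1-\zeta)/\eta-5i$. The width is $1$ if $p\in\{0,2\}$, and $\zeta$ if $p=1$.
\item On the key of block $m$: value $-U(2+\psi(\zeta))$ and width $U$.
\item The \emph{gate}, on the key of block $m-1$: value $U(2-\gamma(\zeta))$ and width $U$. For $m=1$ the value is the constant $-4U$.
\end{itemize}
Put $F=\sum_{m=1}^K\Sigma_m$. Only the gates contribute negative curvature.

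\begin{lemma}\label{L:chain}
\begin{enumerate}[(i)]
\item We have $F\ge-5UK$, $F(\one)\le2UK$ and $\nabla\Sigma_m\le0$. An active search piece has $\zeta<1+5U\eta$, and an active key piece has $\psi(\zeta)<3$.
\item Let $F_k$ be obtained from $F$ by fixing the coordinates $J_l$, $l>k$, at $1$. Then $F=F_k$ on the open set where all the coordinates $J_l$, $l\ge k$, are idle.
\item Let $b=\min_{[1,1+W]}\zeta^{p/2}\psi'(\zeta)$. Let $n_p=n$ if $p\in\{0,2\}$, and $n_1=1+\log n$. If $x\ge\one$ and the coordinate $J_N$ is idle, then
\[
\|\nabla F(x)\|_x^*\ge\big(\eta^2n_p+(Ub)^{-2}\big)^{-1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each gate has value at least $-4U$, so each level is at least $-5U$. At $\one$ all values are at most $2U$. The claims follow from Lemma~\ref{L:max}.

(ii) It suffices to show that the derivative of $F$ in the coordinate $J_l$, $l>k$, vanishes on this set. Gates have zero derivative at idle keys, so we only need the search or key piece of $J_l$ to be inactive.

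If $J_l$ is in the block of $J_k$, then $J_k$ is a search coordinate, say the $i$-th. Its value exceeds $-5i-1$ and its width is at most $2$, so the level exceeds $-5i-3$. The value of the piece of $J_l$ is below $-5i-4$. If $J_l$ is in a later block, the preceding key is idle. The gate then has value $2U$, so the level is at least $U$, while the value of the piece of $J_l$ is negative.

(iii) Consider the first block whose key $\zeta$ is below $1+W$. It exists because $J_N$ is idle. Its gate has value $-4U$, and its key piece forces the level to be at least $-4U$. So the gate is inactive. Write $\zeta_i$ for the search coordinates of this block, and $\mathcal A$ for the set of active ones. By Lemma~\ref{L:max} and the sign of the gradients,
\[
1=\sum_{i\in\mathcal A}r_i^2+r_{\rm key}^2\le\eta\sum_{i\in\mathcal A}|\partial_iF|+\frac{|\partial_{\rm key}F|}{U\psi'(\zeta)}
\le\|\nabla F\|_x^*\Big(\eta^2\sum_{i\in\mathcal A}\zeta_i^{-p}+\frac1{(Ub)^2}\Big)^{1/2}.
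\]
The last sum is at most $n$. If $p=1$ and $i^*=\max\mathcal A$, then for $i<i^*$ the level satisfies $1-2\zeta_i-5i\le t<-5i^*$. Hence $\zeta_i\ge1+i^*-i$, and the sum is at most $1+\log n$.
\end{proof}

We now choose the parameters. When $\eps>\mu$, the Burg gate bends only near $\zeta=1$ and is then linear over a long interval. Its slope in the local norm grows exponentially with the distance travelled. This is why $\mu$ enters only through a logarithm.

\begin{lemma}\label{L:param}
Put $s=\eps/\mu$. In each case below there are $\eta,w,W,\psi$ such that, for every $K$,
\begin{equation}\label{curv}
-C\mu\nabla^2h\preceq\Gamma\,\nabla^2F\preceq CL\nabla^2h,
\end{equation}
and $\Gamma\|\nabla F(x)\|_x^*\ge3\eps$ at the points of Lemma~\ref{L:chain}(iii).
\begin{enumerate}[(a)]
\item Either $p=0$ and $\Lambda=s$, or $p=2$, $\Lambda=2\log(1+s)$ and $\eps(1+\Lambda)^3\le L$. Here $n=\lceil\sqrt{L\Lambda/\eps}\,\rceil$ and $\Gamma=\eps\Lambda/n$.
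\item $p=1$, $n=\lceil L/\mu\rceil$, $\Gamma=L$ and $\eps=L/(3\sqrt{2+\log n})$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{L:max} and \eqref{gate}, the key and gate pieces respect \eqref{curv} as soon as
\begin{equation}\label{check}
\frac{\Gamma U(1+w)^p}{wW}\le C\mu,\qquad
\Gamma U\Big[\frac{(1+W)^p}{W^2}+\sup_\zeta\zeta^p\big(|\psi''|+(\psi')^2\big)\Big]\le CL .
\end{equation}
An active search piece contributes at most $2/\eta^2$ to the upper diagonal bound if $p\ne1$, and at most $8/\zeta$ if $p=1$.

(a) In both cases $L\Lambda/\eps\ge1$. For $p=2$ this follows from $\Lambda\ge\min\{s,1\}$. Hence $n^2\le4L\Lambda/\eps$. Take $\eta=\Lambda/(4n^{3/2})$. Then
\[
\Gamma/\eta^2=16\eps n^2/\Lambda\le64L,\qquad\Gamma U=10\eps\Lambda .
\]

For $p=0$, take $W=\Lambda$, $w=W/2$ and $\psi(\zeta)=(\zeta-1)/\Lambda$. These are admissible, and both left sides in \eqref{check} are at most $C\eps/\Lambda=C\mu$.

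For $p=2$, take
\[
W=e^\Lambda-1=s(2+s),\qquad w=\min\{1,W/2\},\qquad\psi(\zeta)=\frac1\Lambda\log\frac{1+\zeta}2 .
\]
The hypothesis gives $n\ge\Lambda^2$. So $\eta\le\min\{\Lambda,1\}/4\le w/2$, and the parameters are admissible. Also $5U\eta\le13$, so active search coordinates are below $14$ and respect \eqref{curv}. Next, $\Lambda\le w(2+s)$, because $\Lambda\le2+s$ and $\Lambda\le W$. Thus $\eps\Lambda/(wW)\le\mu$, which gives the first inequality in \eqref{check}. Since $(1+W)/W\le1+1/\Lambda$, the second left side is at most $C\eps(\Lambda+1/\Lambda)\le CL$.

In both cases $b\ge1/(2\Lambda)$. Hence $\eta^2n+(Ub)^{-2}\le(\Lambda/n)^2(\frac1{16}+\frac1{25})\le(\Lambda/3n)^2$, which gives the gradient bound.

(b) Take $\eta=1$, $W=4n^2$, $w=W/2$ and $\psi(\zeta)=\sqrt{(1+\zeta)/(2+W)}$. Here $\Gamma U=10nL$. The first left side in \eqref{check} is at most $5L/n\le5\mu$, and the bracket in the second is at most $C/n$. Finally $Ub\ge1$, so $\|\nabla F\|_x^*\ge(2+\log n)^{-1/2}$.
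\end{proof}

\subsection{Proof of Theorem~\ref{T:lower}}
Take the parameters of Lemma~\ref{L:param}, and let $K=\lfloor\Delta/(7U\Gamma)\rfloor$. Assume for now that $K\ge1$.

\emph{Step 1: the instance.}
Write $z=x-\one$. For a large number $R$, put
\[
\chi(x)=1-\varsigma\Big(\frac{\log(1+\|z\|_2^2)}R\Big),\qquad f=\Gamma\chi F,\qquad
g(x)=\begin{cases}\|z\|_2^2/(2R),&z\ge0,\\+\infty,&\text{otherwise.}\end{cases}
\]
We have $\chi=1$ for $\|z\|_2\le R_1:=(e^{R/2}-1)^{1/2}$, and $\chi=0$ for $\|z\|_2\ge R_2:=(e^R-1)^{1/2}$. Lemma~\ref{L:chain}(i) gives $\Psi(\one)-\Psi^*\le7UK\Gamma\le\Delta$.

In Steps 1 and 2, the constants in $O(\cdot)$ may depend on the parameters chosen so far. They do not depend on $R$, on $d$ or on the $J_l$. Each partial derivative of $F$ is bounded, and it vanishes when its coordinate exceeds a fixed bound. Hence $\|\nabla F\|_2$ and $\|\nabla F\|_x^*$ are $O(1)$. Also
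\[
\|\nabla\chi\|_2\le\frac{C}{R(1+\|z\|_2)},\qquad\|\nabla^2\chi\|_2\le\frac{C}{R(1+\|z\|_2)^2}.
\]
If $p=0$, then $F=O(1+\|z\|_2)$. If $p>0$, then $F=O(1)$ and $\|v\|_2\le(1+\|z\|_2)\|v\|_x$. In both cases $\|\nabla f\|_2=O(1)$, and $\nabla^2f-\Gamma\chi\nabla^2F$ lies between $\pm O(1/R)\nabla^2h$. For large $R$, therefore,
\[
-C\mu\nabla^2h\preceq\nabla^2f\preceq CL\nabla^2h .
\]

\emph{Step 2: large residuals.}
Let $x\in\dom g$. An element of $\nabla f(x)+\partial g(x)$ has the form $\xi=\nabla f(x)+z/R-\nu$, with $\nu\ge0$ and $\langle\nu,z\rangle=0$. If $\|z\|_2\ge R_1$ and $R$ is large, then
\begin{equation}\label{far}
\|\xi\|_x^*\ge\|\xi\|_2\ge\frac{\langle\xi,z\rangle}{\|z\|_2}\ge\frac{\|z\|_2}{R}-O(1)\ge\frac{\|z\|_2}{2R}\ge2\eps .
\end{equation}
If $\|z\|_2<R_1$, then $|\xi_j|\ge\Gamma|\partial_jF|-z_j/R$. At most $N$ coordinates have $\partial_jF\ne0$, and they are bounded. So if $J_N$ is idle, then $\|\xi\|_x^*\ge3\eps-O(1/R)\ge2\eps$. We now fix such a large $R$.

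\emph{Step 3: one coordinate per query.}
Let $(J_1,\dots,J_N)$ be a uniformly random sequence of distinct elements of $\{1,\dots,d\}$. Consider a method with $N-1$ queries. Fix its random seed, and regard its output as query number $N$.

In an auxiliary run, answer query $k$ with $f_k=\Gamma\chi F_k$ instead of $f$. In this run, query $k$ depends only on $J_1,\dots,J_{k-1}$. If it has $\|z\|_2\le R_2$, then at most $R_2^2/\eta^2$ of its coordinates are not idle. The conditional probability that one of $J_k,\dots,J_N$ is among them is at most $NR_2^2/(\eta^2(d-N))$.

Take $d\ge N+2N^2R_2^2/\eta^2$. With probability at least $1/2$, for every $k\le N$, query $k$ either has $\|z\|_2>R_2$ or has $J_k,\dots,J_N$ idle. On this event, Lemma~\ref{L:chain}(ii) shows that $f=f_k$ near query $k$. By induction the true run coincides with the auxiliary run, and by Step 2 its output has residual at least $2\eps$. Averaging over the seed gives a fixed sequence $(J_l)$ on which the method fails with probability at least $1/2$.

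\emph{Step 4: counting.}
We have $N\ge Kn\ge c\Delta/\Gamma$. In case (a) of Lemma~\ref{L:param}, the condition $K\ge1$ reads $\Delta\ge70\eps\Lambda$, and
\[
N\ge c\,\frac{\Delta}{\eps^2}\sqrt{\frac{L\eps}{\Lambda}} .
\]
Here $\eps/\Lambda=\mu$ if $p=0$, and $\eps/\Lambda\ge c(\mu+\eps)/\log(2+\eps/\mu)$ if $p=2$.

In case (b), $N\ge c\Delta/L\ge cL\Delta/(\eps^2(2+\log n))$, and $K\ge1$ holds if $\Delta/\eps^2\ge C(2+\log n)/\mu$. The value of $\eps$ was prescribed in this case. For $a>0$, replace $f,g,x^0$ by $af(\cdot/a)$, $ag(\cdot/a)$, $a\one$. For Shannon's entropy this preserves $L$ and $\mu$, and it multiplies both the initial gap and the squared residual by $a$. So every $\eps$ is covered.

\emph{Step 5: the quartic kernel.}
Its Hessian lies between $(1+\|x\|_2^2)I$ and $3(1+\|x\|_2^2)I$. Choose $x^0$ with $\varrho^2:=1+\|x^0\|_2^2\ge2R_2$, and use the instance for $p=0$ in the variable $z=\varrho(x-x^0)$. In this variable the Hessian of the kernel lies between $I/4$ and $7I$ for $\|z\|_2\le R_2$. It is at most $3(1+\|z\|_2/R_2)^2I$ everywhere. Since $f$ vanishes for $\|z\|_2\ge R_2$, the curvature constants grow by at most a factor $4$. For $\|z\|_2<R_1$, residuals shrink by at most a factor $\sqrt7$. For $\|z\|_2\ge R_1$, they are at least $R_1/(8R)$ by \eqref{far}, and this exceeds $2\eps$ if $R$ was chosen large enough.

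Finally, apply the whole construction to $(L/C,\mu/C,2\eps)$ in place of $(L,\mu,\eps)$. The instances then satisfy Assumption~\ref{A:1}, and the residuals above exceed $\eps$. The hypotheses and the bounds change only by absolute constants. \qed

\section{Applications}\label{Sec:6}
\subsection{Application to Poisson Linear Inverse Problems}
Let $A$ be a nonnegative matrix without zero rows, and let $b\ge0$ be nonzero. On the positive orthant, consider
\[
f(x)=\sum_i\big((Ax)_i-b_i\log(Ax)_i\big)+\alpha\sum_j\log(1+x_j),\qquad0\le\alpha\le\|b\|_1,
\]
with any regularizer $g$ allowed by Assumption~\ref{A:1}. The last sum is a nonconvex sparsity penalty. Burg's entropy has $M=1$. By \cite[Lemma~7]{BBT} and the bound $(1+x_j)^{-2}\le x_j^{-2}$, we may take $L=\|b\|_1$ and $\mu=\alpha$. The leading term in Theorem~\ref{T:upper} is then
\[
O\big(\sqrt{\|b\|_1(\alpha+\eps)}\;\Delta\,\eps^{-2}\big).
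\]
It involves neither the dimension nor the distance of the iterates to the boundary. For the convex model of \cite{ZBMJC}, where $\alpha=0$, it is $O(\sqrt{\|b\|_1}\,\Delta\,\eps^{-3/2})$.

\subsection{Application to Quadratic Inverse Problems}
Let $f(x)=\frac14\sum_i(x^TA_ix-b_i)^2$ with $A_i\succeq0$, as in phase retrieval, and let $h=\frac14\|x\|_2^4+\frac12\|x\|_2^2$. For a unit vector $v$ and $t=|\langle x,v\rangle|$, we have
\[
|\nabla^3h(x)[v,v,v]|=6t,\qquad\|v\|_x^2\ge1+3t^2\ge\max\{1,3t\}.
\]
Hence $M=1$. By \cite[Lemma~5.1]{BSTV} and $\nabla^2f\succeq-\sum_ib_iA_i$, we may take
\[
\mu=\sum_i\|A_i\|\,|b_i|,\qquad L=\mu+3\sum_i\|A_i\|^2,
\]
which are the constants used in \cite{ZBMJC}. For $\eps\le\mu$ and any nonnegative convex regularizer, such as the $\ell_1$ norm, the leading term is $O(\sqrt{L\mu}\,\Delta\eps^{-2})$. By Theorem~\ref{T:lower}(i), no better general guarantee follows from these two constants.

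\section{Conclusions}
For self-concordant kernels, the extrapolation and the line search of BPGe reduce the worst-case complexity of BPG by a factor of order $\sqrt{L/(\mu+M\eps)}$. Apart from the additive term in Theorem~\ref{T:upper}, this is the largest possible gain for the Euclidean, quartic and Burg kernels when $\eps\le\mu$. For Burg's entropy it is also the largest possible gain, up to a logarithm, when $\eps>\mu$. For Shannon's entropy the bound $L\Delta\eps^{-2}$ can be improved at most logarithmically.

We have not optimized the absolute constants, and the lower bounds require a large dimension. The factor $\sqrt{\log(2+\eps/\mu)}$ for Burg's entropy is not resolved here, and we make no claim of optimality when $\mu=0$.

\end{document}
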